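# An Exact Measurement Threshold for Linear Mixtures of Generic Sparse Sources With Full-Spark Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the linear mixing multiple measurement vector (MMV) problem, $L$ sparse sources are combined by an unknown invertible matrix, and the mixtures are observed through a common $M\times N$ dictionary with $M<N$. For noiseless data and $r$-sparse sources, the uniqueness condition of Fouladi et al. asks for $(L+1)r$ measurements. We show that $r+L$ measurements suffice for every full-spark dictionary, every pattern of supports, and almost all amplitudes. In this setting, $\ell_0$ minimization recovers the mixtures if and only if $M\ge\rho+\ell$. Here $\ell$ is the dimension of the span of the sources, and $\rho$ is the least sparsity level at which that span has a basis. We also derive a sharp spark condition that holds for all amplitudes. Finally, for Gaussian dictionaries and sources with disjoint supports and arbitrary amplitudes, a polynomial-time algorithm achieves exact recovery with high probability from $L+O(r\log N+r\sqrt{L\log N})$ measurements.**

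***Index Terms*—Multiple measurement vectors (MMV), compressed sensing, blind source separation, uniqueness, orthogonal matching pursuit (OMP).**

## I. Introduction

Compressed sensing seeks a sparse vector $x$ from measurements $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ is known and $M<N$. The sparsest solution is $x$ whenever $2\|x\|_0<\mathrm{Spark}(\Phi)$, the spark being the size of a smallest linearly dependent set of columns [2]. With several channels, the model becomes the MMV problem

$$Y=\Phi X,\qquad X\in\mathbb R^{N\times L}. \tag{1}$$

The classical approach minimizes the number $\mathcal R(X)$ of nonzero rows. It succeeds if

$$2\mathcal R(X)-\mathrm{Rank}(Y)+1<\mathrm{Spark}(\Phi), \tag{2}$$

as shown in [3], and this bound is sharp in the worst case [4].

In applications such as photoplethysmography, the channels carry mixtures of sources that occupy different frequencies. Fouladi, Chiu, Rao and Balasingham [1] described this by

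$$X=SA, \tag{3}$$

where the $j$th column of $S$ has $r_j$ nonzero entries and $A$ is unknown and invertible. They minimized the number of nonzero entries of $S$. Their main result [1, Theorem 2] states that $X$ is then recovered uniquely if

$$\max_j r_j+\sum_{j=1}^L r_j<\mathrm{Spark}(\Phi). \tag{4}$$

Conditions (2) and (4) both require more measurements than there are nonzero rows. We show that this is unnecessary. For any dictionary, any supports, and almost all amplitudes, (4) can be replaced by

$$\max_j r_j+L<\mathrm{Spark}(\Phi). \tag{5}$$

Generic uniqueness has been studied in related models. A single generic $r$-sparse vector is determined by $r+1$ generic measurements [5]. For jointly sparse matrices, $\mathcal R(X)+1$ measurements suffice when $X$ has rank $\mathcal R(X)$ and the dictionary has full spark [4], [6]. Subspace algorithms for lower ranks appear in [7], [8]. These methods identify the joint support and need $M>\mathcal R(X)$. Compressive source separation with a known mixing matrix is treated in [9].

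The closest result to (5) is due to Domanov and De Lathauwer [10]. Using the trisecant lemma, they proved generic uniqueness for $M\ge p+L$ when the observed sources come from one irreducible, scale-invariant, $p$-parameter family that spans the measurement space. The count "parameters plus sources" is therefore known in that setting. Their theorem does not cover a fixed dictionary, because the images of sparse vectors form a finite union of proper subspaces. Linear components are also excluded from the recovery guarantees of [11]. Indeed, when supports coincide the factors in (3) are not unique, although their product can be.

This paper makes four contributions, all for noiseless data.

- A spark condition, valid for all amplitudes, that is implied by each of (2) and (4) and cannot be relaxed (Theorem 1).
- A uniqueness condition for almost all amplitudes and arbitrary overlaps of the supports, which contains (5) (Theorem 2).
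- A converse for all amplitudes and all dictionaries without zero columns (Theorem 3). With Theorem 2, it gives the exact threshold for full-spark dictionaries.
- A polynomial-time algorithm for Gaussian dictionaries and disjoint supports, which can succeed with far fewer than $\mathcal R(X)$ measurements (Theorem 4).

Section II formulates the problem, and Section III gives the uniqueness results. The algorithm is described in Section IV and analyzed in Section V. Section VI concludes, and the proofs are in the appendices.

*Notations:*

- $x_{(i)}$ and $B_{(i,k)}$ are entries of a vector and a matrix, and $e_i$ is the $i$th coordinate vector.
- $\|x\|$ is the Euclidean norm. A vector is $r$-sparse if $\|x\|_0\le r$.
- $\mathrm{Col}(B)$ is the column space of $B$, and $B_T$ consists of the columns indexed by $T$.
- $\mathcal E_T$ is the space of vectors in $\mathbb R^N$ supported in $T$.
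- $\Phi$ has full spark if $\mathrm{Spark}(\Phi)=M+1$.
- "Almost all" refers to Lebesgue measure.

## II. Problem Statement

Throughout, $M<N$. The true source matrix is $\tilde S\ne0$, with columns $\tilde s_j$ and $r_j=\|\tilde s_j\|_0$. The true mixing matrix $\tilde A$ is invertible, $\tilde X=\tilde S\tilde A$, and $Y=\Phi\tilde X$. The problem introduced in [1] is

$$(P_0):\quad \min_{S,A}\ \sum_{j=1}^L\|s_j\|_0\quad\text{subject to}\quad Y=\Phi SA,\quad A\text{ invertible}. \tag{6}$$

In [1] the rows of $A$ also have unit norm. This can always be arranged by rescaling the columns of $S$, so we omit it.

**Definition 1.** *The matrix $\tilde X$ is identifiable if $SA=\tilde X$ for every minimizer $(S,A)$ of $(P_0)$.*

We write
$$\mathcal C=\mathrm{Col}(\tilde X)=\mathrm{Col}(\tilde S),\qquad \ell=\dim\mathcal C\le L,\qquad \mathcal U=\mathrm{Col}(Y)=\Phi\mathcal C .$$

**Definition 2.** *The basis sparsity $\rho$ is the least integer such that $\mathcal C$ is spanned by $\rho$-sparse vectors.*

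The columns of $\tilde S$ span $\mathcal C$, and so do those of the reduced column echelon form of $\tilde X$. Hence

$$1\le\rho\le\min\Big\{\max_j r_j,\ \mathcal R(\tilde X)-\ell+1\Big\}. \tag{7}$$

**Remark 1.** If $\tilde S$ is itself a sparsest source matrix in (6), then $\rho=\max_j r_j$ by Lemma 1(a) below. The same equality holds if the supports are disjoint.

## III. Uniqueness in the $\ell_0$ Norm Minimization

The starting point is that $(P_0)$ asks for a minimum-weight basis of $\mathcal U$. The first lemma adapts the standard exchange argument for such bases, which was used for sparse null space bases in [12].

**Lemma 1.** *Let $(S,A)$ minimize $(P_0)$, and let $J$ index the nonzero columns of $S$.*

*(a) The vectors $\Phi s_j$, $j\in J$, form a basis of $\mathcal U$, and every $s_j$ is $\rho$-sparse.*

*(b) If $\tilde X$ is identifiable, then $\mathrm{Col}(S)=\mathcal C$, $\Phi$ is injective on $\mathcal C$, and $\max_j\|s_j\|_0=\rho$.*

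*(c) Let $\tilde X$ be identifiable and $\Phi x=\sum_{j\in J}b_j\Phi s_j$. If $b_k\ne0$ and $\|x\|_0\le\|s_k\|_0$ for some $k\in J$, then $x\in\mathcal C$ and $\|x\|_0=\|s_k\|_0$.*

**Lemma 2.** *If $\Phi$ is injective on $\mathcal C+\mathcal E_T$ for every $T$ with $|T|\le\rho$, then $\tilde X$ is identifiable.*

*Proof.* Both lemmas are proved in Appendix A. □

### A. Uniqueness condition for arbitrary amplitudes

**Theorem 1.** *The matrix $\tilde X$ is identifiable if*

$$\rho+\mathcal R(\tilde X)<\mathrm{Spark}(\Phi). \tag{8}$$

*Conversely, for every $\tilde X$ with $\rho+\mathcal R(\tilde X)\le N$, there is a full-spark dictionary with $\mathrm{Spark}(\Phi)=\rho+\mathcal R(\tilde X)$ for which $\tilde X$ is not identifiable.*

*Proof.* See Appendix B. □

By (7), together with $\mathcal R(\tilde X)\le\sum_jr_j$ and $\mathrm{Rank}(Y)\le\ell$, each of (2) and (4) implies (8). The converse shows that a lower spark requirement must exclude some pairs $(\Phi,\tilde S)$. We next show that excluding a null set is enough to replace $\mathcal R(\tilde X)$ by $\ell$.

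### B. The exact threshold for generic amplitudes

Given sets $T_1,\dots,T_L$, we call the entries $\tilde S_{(i,j)}$ with $i\in T_j$ the amplitudes. All other entries of $\tilde S$ are zero. The sets may overlap in any way.

**Theorem 2.** *(a) Fix any $\Phi$ and any $T_1,\dots,T_L$. For almost all amplitudes and every invertible $\tilde A$, the matrix $\tilde X$ is identifiable provided that*

$$\rho+\ell<\mathrm{Spark}(\Phi). \tag{9}$$

*In particular, (5) is sufficient for almost all amplitudes.*

*(b) Fix any $\tilde S$ and let $M\ge\rho+\ell$. For almost all $\Phi$ and every invertible $\tilde A$, the matrix $\tilde X$ is identifiable.*

*Proof.* See Appendix C. □

The converse needs no genericity.

**Theorem 3.** *Let $\Phi$ have no zero column. If $\mathrm{Rank}(\Phi)<\rho+\ell$, then $\tilde X$ is not identifiable.*

*Proof.* See Appendix D. □

A full-spark dictionary has rank $M$ and no zero column, so the two theorems meet.

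**Corollary 1.** *For every full-spark dictionary, every choice of supports, and almost all amplitudes, $\tilde X$ is identifiable if and only if $M\ge\rho+\ell$.*

### C. Example

Consider $L=6$ sources with ten nonzero entries each, as in the first experiment of [1]. Let the amplitudes be generic and the dictionary have full spark. The table lists the least $M$ allowed by each condition, with (4) evaluated at a sparsest factorization.

| Supports | $\mathcal R(\tilde X)$ | $\rho$ | (2) | (4) | Theorem 1 | Corollary 1 |
|---|---|---|---|---|---|---|
| Pairwise disjoint | 60 | 10 | 115 | 70 | 70 | **16** |
| Five indices common to all, five private to each | 35 | 10 | 65 | 70 | 45 | **16** |
| Identical | 10 | 5 | 15 | 35 | 15 | **11** |

For identical supports of size $K\ge L$, generic amplitudes give $\rho=K-L+1$, and the threshold is the classical value $K+1$. For $L$ disjoint supports of size $r$, the threshold is $r+L$, whereas $\tilde X$ has $rL$ nonzero rows.

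### D. Recovering $S$ and $A$ up to permutation and scale

Suppose that the supports are nonempty and disjoint and that $\tilde X$ is identifiable. By Lemma 1(b), every minimizer has $S=\tilde SB$ with $B$ invertible. Its cost is $\sum_j r_jn_j$, where $n_j\ge1$ counts the nonzero entries in row $j$ of $B$. Minimality forces $n_j=1$ for all $j$, so $B$ is a scaled permutation. This is the argument of [1, Theorem 3], and it now applies under (5) for almost all amplitudes.

## IV. Anchored Orthogonal Matching Pursuit

Direct solution of $(P_0)$ involves a search over supports. This section gives an efficient alternative. Let $\tilde S$ have rank $L$, let $m=M-L\ge1$, and let $\Phi$ have independent $\mathcal N(0,1/M)$ entries. The inputs are $\Phi$, $Y$, and a sparsity bound $r$.

*Step 1 (projection).* Let $P_{\mathcal U}$ be the orthogonal projector onto $\mathcal U$, and let the columns of $Q$ be an orthonormal basis of $\mathcal U^\perp$. Compute

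$$\Psi=\sqrt{M/m}\;Q^\top\Phi,\qquad \hat\Pi=\frac{M\,\Phi^\top P_{\mathcal U}\Phi-LI}{m}. \tag{10}$$

The columns of $\Psi$ are denoted by $\psi_k$. Note that $\Psi x=0$ exactly when $\Phi x\in\mathcal U$.

*Step 2 (anchors).* Put $h_i=\max\{\hat\Pi_{(i,i)}+1/r,\,0\}$. Form $a_i$ from the $i$th column of $\hat\Pi$ by keeping entry $k$ if $|\hat\Pi_{(k,i)}|>\sqrt{h_ih_k}/8$ and setting it to zero otherwise. The anchors are the nonzero $r$-sparse vectors among $e_1,\dots,e_N,a_1,\dots,a_N$.

*Step 3 (pursuit).* For each anchor $a$, start from $\Lambda=\mathrm{supp}(a)$ and compute the least-norm solution $x$ of

$$\min\ \|\Psi x\|\quad\text{subject to}\quad x\in\mathcal E_\Lambda,\quad a^\top x=1. \tag{11}$$

If $\Psi x=0$, output $x$ and end the run. If $\Psi x\ne0$ and $|\Lambda|=r$, end the run without output. Otherwise, add to $\Lambda$ the first index $k\notin\Lambda$ that maximizes $|\psi_k^\top\Psi x|$, and solve (11) again.

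*Step 4 (reconstruction).* Collect the outputs as the columns of $F$ and return $\hat X=F(\Phi F)^\dagger Y$, where $\dagger$ denotes the pseudoinverse.

There are at most $2N$ runs of at most $r$ iterations, so the cost is $O(rMN(N+r^2))$ operations in exact real arithmetic.

Several ingredients have precedents. Projection onto $\mathcal U^\perp$ is the principle of MUSIC [6]–[8]. Step 2 is modeled on covariance thresholding [13], with entry-dependent thresholds in the spirit of [14]. Linear normalization for finding sparse vectors in a subspace was used in [15], [16], where a square-root dependence on the dimension also occurs.

## V. Analysis of the Algorithm

We call a source *isolated* if its support meets the support of no other source.

**Theorem 4.** *Fix $\tilde S$ of rank $L$, and let $\Phi$ have independent $\mathcal N(0,1/M)$ entries. Let $0<\epsilon<1$, $t=\log(13N^2/\epsilon)$, and $C_0=2\cdot10^4$. Suppose that*

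$$M\ge L+C_0\,r\min\{t+\sqrt{Lt},\ rt\}. \tag{12}$$

*With probability at least $1-\epsilon$, the following holds for every invertible $\tilde A$. All outputs lie in $\mathcal C$, and every isolated $r$-sparse source appears among them up to scale.*

*In particular, if all sources are $r$-sparse with disjoint supports, then $\hat X=\tilde X$, and the outputs with inclusion-minimal support are the sources up to scale.*

*Proof.* See Appendix G. □

The amplitudes in Theorem 4 are arbitrary, and their dynamic range plays no role. The constant has not been optimized.

**Remark 2.** Take $\epsilon=1/N$ and $L$ disjoint supports of size $r$. If $r\to\infty$ and $L/\log N\to\infty$, the right side of (12) is $o(rL)=o(\mathcal R(\tilde X))$. Minimizing the number of nonzero rows fails in this range, since any $M$ independent columns of $\Phi$ represent $Y$. If $L/(r^2\log N)\to\infty$, the right side of (12) is $(1+o(1))(r+L)$, which matches Theorem 3 to first order.

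The proof rests on the independence of the two matrices in (10). Let the columns of $V$ be an orthonormal basis of $\mathcal C$, and put $\Pi=VV^\top$ and $P=I-\Pi$. Since $\Phi V$ and $\Phi P$ are independent, we may write
$$\Phi=ZV^\top+\Phi'P,$$
where $Z$ and $\Phi'$ are independent with independent $\mathcal N(0,1/M)$ entries. Then $\mathcal U=\mathrm{Col}(Z)$, which has dimension $L$ almost surely.

The algorithm depends on $\Psi$ only through $\Psi^\top\Psi$. We may therefore take $Q$, and an orthonormal basis $Q_0$ of $\mathcal U$, to be functions of $Z$. Put $R=Q_0^\top Z$, $H=Q_0^\top\Phi'$, and $G=\sqrt{M/m}\,Q^\top\Phi'$. Then

$$Q_0^\top\Phi=RV^\top+HP,\qquad R^\top R=Z^\top Z,\qquad \Psi=GP. \tag{13}$$

By rotation invariance, $Z$, $H$ and $G$ are independent. The entries of $H$ are independent $\mathcal N(0,1/M)$, and those of $G$ are independent $\mathcal N(0,1/m)$. The anchors are functions of $(Z,H)$ alone.

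In the next two lemmas, $s$ is an isolated $r$-sparse source scaled to unit norm, $T$ is its support, and $t\ge1$. Isolation implies that $\Pi$ is block diagonal with respect to $T$ and its complement, and that $\Pi x=(s^\top x)s$ for $x\in\mathcal E_T$.

**Lemma 3.** *Let $m\ge C_0r(t+\sqrt{Lt})$. With probability at least $1-10N^2e^{-t}$, the following holds for all such $s$ simultaneously. If $i$ maximizes $|s_{(i)}|$, then $a_i$ is nonzero, is supported in $T$, and satisfies $(a_i^\top s)^2\ge\frac34\|a_i\|^2$.*

*Proof.* See Appendix E. □

**Lemma 4.** *Condition on $(Z,H)$. Let $a\in\mathcal E_T$ be an anchor with $|a^\top s|\ge\gamma\|a\|$, where $\gamma>0$. If $m\ge C_0rt$ and $m>4rt/\gamma^2$, then the run started at $a$ outputs a multiple of $s$ with probability at least $1-(1+2N|T|)e^{-t}$.*

*Proof.* See Appendix F. □

## VI. Conclusion

For full-spark dictionaries and generic amplitudes, the noiseless linear mixing MMV problem has the exact threshold $M=\rho+\ell$. For $L$ sources of sparsity $r$, this lowers the sufficient number of measurements from $(L+1)r$ to $r+L$. The sharp spark condition for arbitrary amplitudes is (8).

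The algorithmic result is narrower. It assumes a Gaussian dictionary, guarantees full recovery only for disjoint supports, and in general needs more than $r+L$ measurements. We do not know whether this gap is necessary for polynomial-time methods. Noisy measurements have not been analyzed here.

## Appendix A: Proofs of Lemmas 1 and 2

Two $M\times L$ matrices have the same column space exactly when they differ by an invertible right factor. Thus $S$ is feasible in (6), for some $A$, if and only if $\mathrm{Col}(\Phi S)=\mathcal U$.

Let $(S,A)$ be a minimizer. If the vectors $\Phi s_j$, $j\in J$, were dependent, one of these $s_j$ could be replaced by zero without changing the span, which would lower the cost. So they form a basis of $\mathcal U$.

Suppose that $\Phi x=\sum_{j\in J}b_j\Phi s_j$ with $b_k\ne0$. Replacing $s_k$ by $x$ gives a feasible matrix $S'$. Hence $\|x\|_0\ge\|s_k\|_0$, and $S'$ is also optimal if equality holds. The space $\mathcal U$ is spanned by images of $\rho$-sparse vectors, so for each $k\in J$ one of these images has $b_k\ne0$. Therefore $\|s_k\|_0\le\rho$, which proves (a).

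If $\tilde X$ is identifiable, then $S=\tilde XA^{-1}$ and $\mathrm{Col}(S)=\mathcal C$. The vectors $s_j$, $j\in J$, span $\mathcal C$ and have independent images, so $\Phi$ is injective on $\mathcal C$. By Definition 2, one of them has at least $\rho$ nonzero entries. This proves (b).

Under the hypothesis of (c), we have $\|x\|_0=\|s_k\|_0$, and $S'$ is optimal. Applying (b) to $S'$ gives $x\in\mathcal C$.

For Lemma 2, take any column $s_j$ of a minimizer. It is $\rho$-sparse, and $\Phi s_j=\Phi c$ for some $c\in\mathcal C$. Injectivity on $\mathcal C+\mathcal E_{\mathrm{supp}(s_j)}$ gives $s_j=c$. The columns of $SA-\tilde X$ thus lie in $\mathcal C\cap\ker\Phi=\{0\}$. □

## Appendix B: Proof of Theorem 1

Let $\Omega$ be the set of nonzero rows of $\tilde X$. For $|T|\le\rho$, every vector in $\mathcal C+\mathcal E_T$ has at most $|\Omega|+\rho$ nonzero entries. Under (8), no nonzero vector of this kind lies in $\ker\Phi$, and Lemma 2 applies.

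For the converse, let $\mathcal C'$ be the span of the vectors of $\mathcal C$ with fewer than $\rho$ nonzero entries. It is a proper subspace of $\mathcal C$. Finitely many proper subspaces cannot cover $\mathcal C$, so some $c\in\mathcal C\setminus\mathcal C'$ has support exactly $\Omega$. Choose $x$ with exactly $\rho$ nonzero entries, all outside $\Omega$.

Take a Vandermonde matrix with distinct nodes and $\rho+|\Omega|-1$ rows. It has full spark, so its columns indexed by $\mathrm{supp}(c-x)$ satisfy a linear relation with all coefficients nonzero. Rescaling these columns gives a full-spark $\Phi$ with $\Phi x=\Phi c$.

Suppose that $\tilde X$ is identifiable, and expand $c$ in the nonzero columns of a minimizer $S$. Since $c\notin\mathcal C'$, some column with $\rho$ nonzero entries has a nonzero coefficient. Lemma 1(c) gives $x\in\mathcal C$. This is impossible, because $x$ is nonzero and vanishes on $\Omega$. □

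## Appendix C: Proof of Theorem 2

Part (a) uses the classical relation between generic rank and matchings [17]. For $T\subseteq\{1,\dots,N\}$ and nonempty $J\subseteq\{1,\dots,L\}$, define
$$p_{T,J}(S)=\det(B^\top B),\qquad B=[\,\Phi_T\ \ \Phi S_J\,].$$
This is a polynomial in the amplitudes. We exclude the zero sets of those $p_{T,J}$ that do not vanish identically. Their union is a null set that depends only on $\Phi$ and $T_1,\dots,T_L$.

Let $\tilde S$ lie outside this set and satisfy (9), and let $|T|\le\rho$. Denote by $q$ the rank of $\tilde S$ after the rows in $T$ are deleted. Then
$$\dim(\mathcal C+\mathcal E_T)=|T|+q\le\rho+\ell<\mathrm{Spark}(\Phi).$$
If $q=0$, then $\mathcal C+\mathcal E_T=\mathcal E_T$, and $\Phi$ is injective on this space.

If $q\ge1$, some $q\times q$ minor of $\tilde S$ with rows outside $T$ is nonzero. A nonzero term in its permutation expansion provides a set $J$ of $q$ columns and distinct indices $\pi(j)\in T_j\setminus T$ for $j\in J$.

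Evaluate $p_{T,J}$ at amplitudes for which $s_j=e_{\pi(j)}$ for all $j\in J$. The matrix $B$ then consists of $|T|+q<\mathrm{Spark}(\Phi)$ distinct columns of $\Phi$, so the value is nonzero. Hence $p_{T,J}$ does not vanish identically, and $p_{T,J}(\tilde S)\ne0$ by the choice of $\tilde S$. It follows that
$$\dim\Phi(\mathcal C+\mathcal E_T)\ge|T|+q,$$
so $\Phi$ is injective on $\mathcal C+\mathcal E_T$. Lemma 2 proves (a). Condition (5) implies (9) by (7).

For (b), almost every $M\times N$ matrix is injective on a given subspace of dimension at most $M$. Apply this to the finitely many spaces $\mathcal C+\mathcal E_T$ with $|T|\le\rho$, and use Lemma 2. □

## Appendix D: Proof of Theorem 3

Suppose that $\tilde X$ is identifiable, and let $(S,A)$ be a minimizer. By Lemma 1(b), $\dim\mathcal U=\ell$, and we may assume that $\|s_1\|_0=\rho$. The space
$$\mathcal W=\{x:\Phi x\in\mathcal U\}$$
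has codimension $d=\mathrm{Rank}(\Phi)-\ell$, and $d\le\rho-1$ by hypothesis. We will show that $\mathcal W\subseteq\mathcal C$.

For $x\in\mathcal W$, let $f(x)$ be the coefficient of $\Phi s_1$ when $\Phi x$ is expanded in the basis of Lemma 1(a). The map $f$ is linear, and $f(s_1)=1$. Lemma 1(c) gives

$$x\in\mathcal W,\ \ \|x\|_0\le\rho,\ \ f(x)\ne0\quad\Longrightarrow\quad x\in\mathcal C,\ \ \|x\|_0=\rho. \tag{14}$$

By Gaussian elimination, there are a set $D$ of $d$ indices and a basis $\{w_i:i\notin D\}$ of $\mathcal W$ with $w_i-e_i\in\mathcal E_D$. Each $w_i$ has at most $d+1\le\rho$ nonzero entries. Since $f\ne0$, some $w_k$ has $f(w_k)\ne0$. By (14), $w_k\in\mathcal C$ and $\|w_k\|_0=\rho\ge d+1$. Its support is therefore all of $D\cup\{k\}$.

Every other basis vector $w_i$ falls into one of three cases.

1. If $f(w_i)\ne0$, then $w_i\in\mathcal C$ by (14).
2. Suppose that $f(w_i)=0$ and $(w_i)_{(n)}\ne0$ for some $n\in D$. Put
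$$x=w_i-\frac{(w_i)_{(n)}}{(w_k)_{(n)}}\,w_k.$$
This vector is supported in $(D\setminus\{n\})\cup\{i,k\}$, a set of size $d+1$, and $f(x)\ne0$. By (14), $x\in\mathcal C$, and hence $w_i\in\mathcal C$.
3. Otherwise $w_i=e_i$. Since $\Phi e_i\ne0$, its expansion has a nonzero coefficient on some $\Phi s_j$. As $\|e_i\|_0=1\le\|s_j\|_0$, Lemma 1(c) gives $w_i\in\mathcal C$.

Thus $\ker\Phi\subseteq\mathcal W\subseteq\mathcal C$. The kernel is nontrivial because $M<N$, and this contradicts the injectivity of $\Phi$ on $\mathcal C$. □

## Appendix E: Proof of Lemma 3

A chi-square variable with $n$ degrees of freedom deviates from $n$ by more than $2\sqrt{nt}+2t$ with probability at most $2e^{-t}$ [18, Lemma 1]. Let $\Gamma$ have $n$ rows and independent standard normal entries, and let $u,v$ be fixed vectors. Scaling $u,v$ to unit norm and applying this bound to $\|\Gamma(u\pm v)\|^2$ gives

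$$|u^\top(\Gamma^\top\Gamma-nI)v|\le(2\sqrt{nt}+2t)\,\|u\|\,\|v\| \tag{15}$$

with probability at least $1-4e^{-t}$.

From (10) and (13),

$$\frac mM(\hat\Pi-\Pi)=V(Z^\top Z-I)V^\top+VR^\top HP+PH^\top RV^\top+P\Big(H^\top H-\frac LMI\Big)P. \tag{16}$$

Put $v_i=V^\top e_i$ and $p_i=\|v_i\|$, so that $p_i^2=\Pi_{(i,i)}$. Note that $\|Pe_i\|\le1$ and $t\le M/16$. We bound entry $(i,k)$ of each term in (16).

- By (15), the first term is at most $4p_ip_k\sqrt{t/M}$ in absolute value, except with probability $4e^{-t}$. For $k=i$ this also gives $\|Rv_i\|^2\le2p_i^2$.
- Given $Z$, the second term is centered Gaussian with variance at most $\|Rv_i\|^2/M$. Except with probability $2e^{-t}$, its absolute value is at most $\|Rv_i\|\sqrt{2t/M}$, which is at most $2p_i\sqrt{t/M}$ by the previous item. The third matrix is the transpose of the second.
- By (15), the fourth term is at most $2(\sqrt{Lt}+t)/M$ in absolute value, except with probability $4e^{-t}$.

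These bounds hold for all ordered pairs with probability at least $1-10N^2e^{-t}$.

Let $d_i=(p_i^2+1/r)^{1/2}$, so that $p_i\le d_i$ and $1\le\sqrt r\,d_i$. Using $\sqrt{rtM}\le\sqrt{rtm}+r\sqrt{Lt}$, we obtain

$$\frac{|\hat\Pi_{(i,k)}-\Pi_{(i,k)}|}{d_id_k}\le\frac{8\sqrt{rtM}+2r(\sqrt{Lt}+t)}{m}\le\frac8{\sqrt{C_0}}+\frac{10}{C_0}<\frac1{16}. \tag{17}$$

In particular, $\frac{15}{16}d_k^2\le h_k\le\frac{17}{16}d_k^2$. The threshold in Step 2 therefore lies between $\frac{15}{128}d_id_k$ and $\frac{17}{128}d_id_k$.

Now let $i$ maximize $|s_{(i)}|$. Then $\Pi e_i=s_{(i)}s$ and $p_i^2=s_{(i)}^2\ge1/r$. For $k\notin T$, (17) shows that $|\hat\Pi_{(k,i)}|$ is below the threshold, so $a_i\in\mathcal E_T$. For $k\in T$, estimation and thresholding together change the entry by at most
$$\Big(\frac1{16}+\frac{17}{128}\Big)d_id_k\le\frac14d_id_k .$$
Since $\sum_{k\in T}d_k^2\le2$ and $d_i^2\le2s_{(i)}^2$, it follows that $\|a_i-s_{(i)}s\|\le|s_{(i)}|/2$. Hence $a_i\ne0$, and the sine of its angle with the line spanned by $s$ is at most $1/2$. □

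## Appendix F: Proof of Lemma 4

Scaling an anchor does not affect the selected indices, so let $\|a\|=1$. Following Tropp and Gilbert [19], we first study a restricted run that may select indices only from $T$, and that ends if $\Lambda=T$.

The least singular value of $G_T$ is at least $1-\sqrt{|T|/m}-\sqrt{2t/m}$, except with probability $e^{-t}$ [20, Theorem II.13]. Since $m\ge C_0rt$, this lower bound exceeds $1/\sqrt2$. On this event,

$$\|\Psi x\|^2\ge\tfrac12\|Px\|^2=\tfrac12\big(\|x\|^2-(s^\top x)^2\big)\qquad\text{for all }x\in\mathcal E_T. \tag{18}$$

Consider an iteration with $\Lambda\subsetneq T$. Let $x$ solve (11), let $\lambda=\|\Psi x\|^2$, and let $\beta>0$ be the norm of $s$ on $T\setminus\Lambda$. We have $(s^\top x)^2\le(1-\beta^2)\|x\|^2$, and $\|x\|\ge1$ because $a^\top x=1$. So (18) gives $\lambda\ge\beta^2/2>0$.

The optimality condition for (11) says that $\Psi^\top\Psi x$ agrees on $\Lambda$ with a multiple of $a$. Taking the inner product with $x$ shows that the multiplier is $\lambda$. Since $\Psi s=0$ and $a$ is supported in $\Lambda$,
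$$0=s^\top\Psi^\top\Psi x=\lambda\,a^\top s+\sum_{k\in T\setminus\Lambda}s_{(k)}\,\psi_k^\top\Psi x .$$
Put $u=\Psi x/\sqrt\lambda$. The Cauchy–Schwarz inequality yields

$$\max_{k\in T\setminus\Lambda}|\psi_k^\top u|\ge\frac{\sqrt\lambda\,\gamma}{\beta\sqrt r}\ge\frac{\gamma}{\sqrt{2r}}. \tag{19}$$

Because $P$ is block diagonal, the restricted run depends only on $a$ and $G_T$. For $k\notin T$, the column $\psi_k=GPe_k$ depends only on the other columns of $G$. Given $G_T$, each $\psi_k^\top u$ with $k\notin T$ is therefore centered Gaussian with variance at most $1/m$. A union bound over at most $|T|$ iterations and $N$ indices shows that, except with probability $2N|T|e^{-t}$, all these correlations satisfy
$$|\psi_k^\top u|\le\sqrt{2t/m}<\gamma/\sqrt{2r}.$$

Comparing with (19), induction on the iterations shows that the actual run makes the same choices as the restricted run. It cannot end while $\Lambda\subsetneq T$, since then $\lambda>0$ and $|\Lambda|<r$. When $\Lambda=T$, (18) shows that the unique solution of (11) is $s/(a^\top s)$. Its residual is zero, so it is output. □

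## Appendix G: Proof of Theorem 4

Steps 1–3 depend on $Y$ only through $\mathcal U$, so the events below do not depend on $\tilde A$.

Condition (12) implies $m\ge C_0rt$, and in particular $M\ge L+r$. Almost surely, $\Phi$ is injective on every $\mathcal C+\mathcal E_T$ with $|T|\le r$. An output $x$ is $r$-sparse and satisfies $\Phi x\in\Phi\mathcal C$, so $x\in\mathcal C$.

For each isolated $r$-sparse source $s$ of unit norm, let $i$ maximize $|s_{(i)}|$. By (12), at least one of two cases holds.

- If $m\ge C_0r^2t$, apply Lemma 4 with the anchor $e_i$ and $\gamma^2=1/r$.
- If $m\ge C_0r(t+\sqrt{Lt})$, work on the event of Lemma 3, which is determined by $(Z,H)$. Apply Lemma 4 with the anchor $a_i$ and $\gamma^2=3/4$.

There are at most $N$ isolated sources, and their support sizes sum to at most $N$. The total failure probability is at most
$$(10N^2+N+2N^2)e^{-t}\le\epsilon .$$

If all sources are isolated and $r$-sparse, then $\mathrm{Col}(F)=\mathcal C$. The columns of $\hat X$ lie in $\mathcal C$ and $\Phi\hat X=Y$, so injectivity gives $\hat X=\tilde X$. The support of every nonzero vector of $\mathcal C$ is a union of source supports. The outputs with minimal support are therefore exactly the multiples of single sources. □
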